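\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Score misspecification in independent component models for replicated point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The independent components of a random intensity function are usually estimated by maximum likelihood under a gamma model for the scores. For two explicit classes of overlapping components, under moment conditions and with a large enough basis, we show that this estimator is inconsistent for \emph{every} nondegenerate distribution of independent scores outside the model. One class contains the simulation designs with which the method was introduced. For generic components, in the sense of Baire category, no other nondegenerate working distribution does better: the true components solve the expected likelihood equations only if the distribution of the point locations given the count is specified exactly. For some scores the bias persists as the number of points per replication grows.
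\end{abstract}

\section{Introduction}

Replicated point patterns arise whenever events are recorded for many days or many subjects. A single pattern is often too sparse for its intensity to be estimated, so the patterns are pooled through a few common components. Wu et al.~(2013) use principal components. Gervini (2015) writes the intensity as a combination of densities with independent nonnegative scores, and estimates the densities by penalized likelihood with gamma scores. This is a continuous version of the gamma--Poisson model (Canny, 2004) and, conditionally on the counts, of latent Dirichlet allocation (Blei et al., 2003).

The gamma distribution is a convenience, and one would like the estimated components not to depend on it. Gervini (2015) proves consistency under a correct model and examines robustness by simulating lognormal scores. There are good reasons to expect robustness. In ordinary independent component analysis the true mixing matrix solves the expected likelihood equations under wrong source densities, once their locations and scales are fitted (Cardoso, 1998; see also Samworth and Yuan, 2012). Poisson regression tolerates a wrongly assumed gamma effect (Gourieroux et al., 1984). In mixed models, biases have been found in particular cases (Neuhaus et al., 1992; Heagerty and Kurland, 2001) but are often regarded as minor (McCulloch and Neuhaus, 2011). Recent theory for topic models takes the Dirichlet distribution to be correct (Do et al., 2025), or relies on geometric conditions on the weights or the topics (Chen et al., 2021; Austern et al., 2025). General theory says that a misspecified likelihood converges to a Kullback--Leibler projection (White, 1982), but not when that projection has the right components.

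In this paper we determine when it does. Under the conditions below, there is no harmless misspecification of the distribution of the locations given the count. We prove this in three settings:
\begin{itemize}
\item any number of localized, pairwise overlapping components, with independent scores and a class of working distributions that includes all gamma and all bounded ones;
\item two smooth positive components with a monotone ratio, with gamma working scores and true scores that have all moments;
\item generic components, with arbitrary nondegenerate true and working distributions of finite mean.
\end{itemize}
In the first two settings, consistency of the gamma estimator characterizes the gamma distribution among independent scores. This recalls the characterization of conjugate priors by linear posterior means (Diaconis and Ylvisaker, 1979), but our hypothesis concerns only an average over all patterns. The main work is to recover from that average a statement about patterns of each size.

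Section~\ref{sec:model} sets up the model, Section~\ref{sec:asy} states the results, and Section~\ref{sec:app} applies them to the designs of Gervini (2015). The proofs are in the Supplementary Material that follows the references.

\section{Independent-component model and working likelihood}\label{sec:model}

Let $B\subset\mathbb R^d$ be compact and equal to the closure of its interior. Let $p\ge2$, and let $\Phi$ be the set of $p$-tuples of probability densities on $B$. The true components are $\phi\in\Phi$, and the scores $U=(U_1,\dots,U_p)$ have law $G$. Given $U$, the pattern $X$ is a Poisson process with intensity
\[
\Lambda(t)=\sum_{k=1}^pU_k\phi_k(t)=\ip{U}{\phi(t)} .
\]
We write $|u|=\sum_ku_k$, $S=|U|$ and $N=\#X$. The symbols $E$ and $\Pr$ refer to this true model.

A \emph{score law} is a law on $[0,\infty)^p$ with finite mean whose restriction to $(0,\infty)^p$ is not concentrated on a hyperplane through the origin. A \emph{product score law} is a product of marginals with finite means, each having at least two positive support points. Throughout, $G$ is a score law. We denote by $\mathcal G$ the family of laws $\bigotimes_k\mathrm{Gamma}(\alpha_k,\beta)$ with a common scale $\beta$.

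Under components $\psi$ and a working law $Q$, the density of $x=\{t_1,\dots,t_m\}$ is
\begin{equation}\label{eq:f}
f(x;\psi,Q)=\frac1{m!}\int e^{-|u|}\prod_{j=1}^m\ip{u}{\psi(t_j)}\,Q(du).
\end{equation}
It depends on $Q$ only through the coefficients of the homogeneous polynomial
\[
H_m^Q(z)=\int e^{-|u|}\ip{u}{z}^m\,Q(du).
\]
We call $Q$ and $G$ \emph{equivalent} if $H_m^Q$ and $H_m^G$ are proportional for every $m$. For linearly independent components, this says exactly that $Q$ gives the true distribution of the locations given the count.

For a product score law put
\[
M_k^Q(l)=\int u^le^{-u}\,Q_k(du),\qquad a_k^Q(l)=M_k^Q(l+1)/M_k^Q(l).
\]
Thus $a_k^Q(l)$ is the posterior mean of the $k$th score given a Poisson count $l$. It is strictly increasing in $l$, by the Cauchy--Schwarz inequality. For a $\mathrm{Gamma}(\alpha_k,\beta_k)$ marginal it equals $b_k(\alpha_k+l)$, where $b_k=\beta_k/(1+\beta_k)$. Among product laws, equivalence leaves at most one free parameter.

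\begin{lemma}\label{lem:equiv}
Two product score laws $G$ and $Q$ are equivalent if and only if there is $v>0$ such that $a_k^G(l)=v\,a_k^Q(l)$ for all $k$ and $l$. In that case $Q\in\mathcal G$ implies $G\in\mathcal G$.
\end{lemma}

We say that $\phi$ is \emph{stationary} for a score law $Q$ if it solves the expected likelihood equations:
\begin{equation}\label{eq:stat}
\frac{d}{d\epsilon}\Big|_{\epsilon=0}E\log\frac{f(X;\phi^\epsilon,Q)}{f(X;\phi,Q)}=0,
\qquad \phi^\epsilon_k=(1+\epsilon h_k)\phi_k,
\end{equation}
for all bounded $h_1,\dots,h_p$ with $\int h_k\phi_k=0$. The working distribution of $N$ does not depend on the components. So if $Q$ is equivalent to $G$, the information inequality applied conditionally on $N$ shows that $\phi$ maximizes the expected log-likelihood, and is stationary. If the components have disjoint supports, the derivative in \eqref{eq:stat} is $\sum_kE(U_k)\int h_k\phi_k=0$ for every $Q$. The question is what happens when they overlap.

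\section{Asymptotics}\label{sec:asy}

We first describe two classes of components. For $J\subseteq\{1,\dots,p\}$, let $B_J$ be the set where $\phi_k>0$ exactly for $k\in J$.
\begin{itemize}
\item[(L)] Every $B_{\{k\}}$ has positive measure. The graph that joins $j$ and $k$ when $B_{\{j,k\}}$ has positive measure is connected. For each $J$, no nontrivial linear combination of $\{\phi_k:k\in J\}$ vanishes on a subset of $B_J$ of positive measure.
\item[(S)] We have $p=2$ and $B=[0,1]$. The components are positive and $C^\infty$ on $B$, and the derivative of $\phi_1/\phi_2$ does not vanish on $B$.
\end{itemize}
Condition (L) describes localized components whose overlaps may be arbitrarily small. Cubic B-splines with integer knots and supports $[0,4],[3,7],[6,10],\dots$ are an example.

We call a product score law $Q$ \emph{regular} if, for each $k$, either $Q_k$ has bounded support or $a_k^Q(l+1)/a_k^Q(l)$ is eventually strictly decreasing. The second alternative says that the posterior coefficient of variation eventually decreases with the count. Gamma marginals satisfy it, since the ratio is $1+1/(\alpha_k+l)$.

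\begin{theorem}\label{thm:main}
Assume one of the following.
\begin{itemize}
\item[(a)] Condition (L) holds, $G$ and $Q$ are product score laws, and $Q$ is regular.
\item[(b)] Condition (S) holds, $Q$ is a product of two gamma laws with arbitrary scales, and $G$ is any score law with finite moments of all orders.
\end{itemize}
Then $\phi$ is stationary for $Q$ if and only if $Q$ is equivalent to $G$.
\end{theorem}

For generic components, no independence or regularity is needed. We give $\Phi$ the $L^1$ metric, which is complete, and we give laws the topology of weak convergence.

\begin{theorem}\label{thm:generic}
Fix a score law $G$. For all $\phi$ in a dense $G_\delta$ subset of $\Phi$, the only score laws for which $\phi$ is stationary are those equivalent to $G$. If $\mathcal Q$ is a compact set of score laws, none equivalent to $G$, then the $\phi$ that are stationary for no $Q\in\mathcal Q$ form an open dense set.
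\end{theorem}

Both theorems start from the next lemma. Let $\hat U(x)$ be the posterior mean of the scores given $x$, computed under $(\phi,Q)$. The lemma says that stationarity forces the working posterior to be calibrated, in a sense close to that of Dawid (1982).

\begin{lemma}\label{lem:cal}
Let $\phi$ be stationary for a score law $Q$. Suppose that $B_{\{j,k\}}$ contains a set of positive measure within which all level sets of $\phi_k/\phi_j$ are null. Put $R=\hat U_j(X)/\hat U_k(X)$. Then
\begin{equation}\label{eq:cal}
E\{(U_j-RU_k)\,h(R)\}=0
\end{equation}
for every measurable $h$ such that $(1+r)h(r)$ is bounded on $(0,\infty)$.
\end{lemma}

Calibration could in principle hold through cancellation between different patterns with the same $R$. We exclude this by studying the singularities of the distribution of $R$. Under (L) they are atoms, produced by patterns that avoid the overlaps. Under (S) they are produced by patterns at the endpoints of $B$, and their order reveals the number of points.

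We now turn to the estimators, and assume from here on that $\phi$ is continuous and $E(S^2)<\infty$. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be sets of continuous densities, each compact in the uniform norm, whose union is dense among continuous densities. Normalized nonnegative combinations of B-splines, on nested knots with mesh tending to zero, are an example. Given $n$ independent replications, let $(\hat\phi_n,\hat Q_n)$ be any maximizer of
\[
\ell_n(\psi,Q)-\zeta_n\mathrm{Pen}(\psi),\qquad
\ell_n(\psi,Q)=\frac1n\sum_{i=1}^n\log f(X_i;\psi,Q),
\]
over $\mathcal F_{q_n}^p\times\mathcal Q$. The penalty is finite and nonnegative, and $0\le\zeta_n\to0$ almost surely. Let $\mathrm{dist}(\psi,\phi)$ be the minimum of $\max_k\|\psi_k-\phi_k\|_\infty$ over relabelings of $\psi$.

We call the estimator \emph{inconsistent} if there are $\epsilon>0$ and $q_0$ such that
\[
\liminf_{n\to\infty}\mathrm{dist}(\hat\phi_n,\phi)\ge\epsilon\quad\text{almost surely}
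\]
for every sequence $q_n\ge q_0$. This covers large fixed bases and bases that grow at any rate.

\begin{theorem}\label{thm:est}
Let $\mathcal Q$ be compact and invariant under permutations of the coordinates.
\begin{itemize}
\item[(a)] If $\mathcal Q$ consists of score laws and $\phi$ is stationary for none of them, the estimator is inconsistent.
\item[(b)] Suppose that $G\in\mathcal Q$ is a product score law and that all members of $\mathcal Q$ have independent coordinates. If the $\phi_k$ are linearly independent, belong to $\mathcal F_q$, and $q_n=q$, then $\mathrm{dist}(\hat\phi_n,\phi)\to0$ almost surely.
\end{itemize}
\end{theorem}

Part (b) is a standard argument, included to show that the failure in (a) is due to the score model. It applies, in the manner of Kiefer and Wolfowitz (1956), to the family of all product laws with $\int|u|\,dQ\le L$, for any $L\ge E(S)$. For the gamma family the parameters need not be restricted to a compact set.

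\begin{theorem}\label{thm:gamma}
Let $\mathcal Q=\mathcal G$ and let $G$ be a product score law. Assume either (L), or (S) together with finite moments of all orders. If $G\notin\mathcal G$, the estimator is inconsistent. If $G\in\mathcal G$, $\phi\in\mathcal F_q^p$ and $q_n=q$, then $\mathrm{dist}(\hat\phi_n,\phi)\to0$ almost surely.
\end{theorem}

The last assertion is essentially Theorem~1 of Gervini (2015), and the first is its converse. One might still hope that the bias disappears when each pattern has many points. The next theorem shows that it need not.

\begin{theorem}\label{thm:dense}
Let $\mathcal Q=\mathcal G$, and let the $\phi_k$ be positive, continuous and linearly independent. Let the scores be $\tau U_1,\dots,\tau U_p$, where the $U_k$ are independent and identically distributed with bounded density and finite variance. Define $\alpha$ by
\[
\log\alpha-\Gamma'(\alpha)/\Gamma(\alpha)=\log E(U_1)-E(\log U_1),
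\]
and suppose that $\alpha>1$ and $(\alpha-1)E(U_1)E(1/U_1)>\alpha$. Then there are $\epsilon>0$ and $\tau_0$ with the following property. For every $\tau\ge\tau_0$ and every fixed $q_n=q\ge q_0(\tau)$, we have $\liminf_n\mathrm{dist}(\hat\phi_n,\phi)\ge\epsilon$ almost surely.
\end{theorem}

Uniform scores on $(0,1)$ satisfy the hypothesis. Indeed $E(1/U_1)=\infty$, and $\alpha>1$ because $1-\log2$ is smaller than Euler's constant.

\section{Application: lognormal scores}\label{sec:app}

The two simulation models of Gervini (2015) have Gaussian-shaped components on $[0,1]$, with ratios $\phi_1/\phi_2$ equal to $e^{-80(t-.5)}$ and $e^{-16(t-.5)}$. Both satisfy (S). The scores are independent and lognormal, so they have all moments. By Theorem~\ref{thm:gamma}, the gamma estimator is inconsistent in both models, however fast the number of knots grows.

Table~1 of that paper is in line with this. In the model with more overlap, with ten knots and cross-validated smoothing, tripling $n$ halves the standard deviations but leaves the biases at $.19$ and $.22$. Smoothing also contributes to those figures. Our $\epsilon$ and $q_0$ are not explicit, so the theorems do not say how much of the reported bias is due to the scores. Likewise, for three or more everywhere positive components, as in the Chicago analysis of that paper, we have only the generic statement of Theorem~\ref{thm:generic} and the special scores of Theorem~\ref{thm:dense}.

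Changing the parametric family only moves the problem. Under (L), Theorem~\ref{thm:main} and Lemma~\ref{lem:equiv} show that an $r$-parameter family of regular working laws has unbiased likelihood equations for at most an $(r+1)$-parameter family of product score laws. Robustness calls instead for nonparametric score distributions, as in Theorem~\ref{thm:est}(b), or for estimating equations that use only independence, such as the cumulant equations of Podosinnikova et al.~(2015).

\section*{References}
\begin{description}
\item Austern, M., Guo, Y., Ke, Z.T., and Liu, T. (2025). Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809.
\item Blei, D.M., Ng, A.Y., and Jordan, M.I. (2003). Latent Dirichlet allocation. \emph{Journal of Machine Learning Research} \textbf{3} 993--1022.
\item Canny, J. (2004). GaP: a factor model for discrete data. \emph{Proceedings of ACM SIGIR}, 122--129.
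\item Cardoso, J.-F. (1998). Blind signal separation: statistical principles. \emph{Proceedings of the IEEE} \textbf{86} 2009--2025.
\item Chen, Y., He, S., Yang, Y., and Liang, F. (2021). Learning topic models: identifiability and finite-sample analysis. arXiv:2110.04232.
\item Dawid, A.P. (1982). The well-calibrated Bayesian. \emph{Journal of the American Statistical Association} \textbf{77} 605--610.
\item Diaconis, P., and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{The Annals of Statistics} \textbf{7} 269--281.
\item Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.
\item Gervini, D. (2015). Independent component models for replicated point processes. arXiv:1506.00137.
\item Gourieroux, C., Monfort, A., and Trognon, A. (1984). Pseudo maximum likelihood methods: applications to Poisson models. \emph{Econometrica} \textbf{52} 701--720.
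\item Heagerty, P.J., and Kurland, B.F. (2001). Misspecified maximum likelihood estimates and generalised linear mixed models. \emph{Biometrika} \textbf{88} 973--985.
\item Kagan, A.M., Linnik, Yu.V., and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics.} Wiley, New York.
\item Kiefer, J., and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{The Annals of Mathematical Statistics} \textbf{27} 887--906.
\item Last, G., and Penrose, M. (2017). \emph{Lectures on the Poisson Process.} Cambridge University Press.
\item McCulloch, C.E., and Neuhaus, J.M. (2011). Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. \emph{Statistical Science} \textbf{26} 388--402.
\item Neuhaus, J.M., Hauck, W.W., and Kalbfleisch, J.D. (1992). The effects of mixture distribution misspecification when fitting mixed-effects logistic models. \emph{Biometrika} \textbf{79} 755--762.
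\item Podosinnikova, A., Bach, F., and Lacoste-Julien, S. (2015). Rethinking LDA: moment matching for discrete ICA. \emph{Advances in Neural Information Processing Systems} \textbf{28}.
\item Samworth, R.J., and Yuan, M. (2012). Independent component analysis via nonparametric maximum likelihood estimation. \emph{The Annals of Statistics} \textbf{40} 2973--3002.
\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{The Annals of Mathematical Statistics} \textbf{20} 595--601.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} \textbf{50} 1--25.
\item Wu, S., M\"uller, H.-G., and Zhang, Z. (2013). Functional data analysis for point processes with rare events. \emph{Statistica Sinica} \textbf{23} 1--23.
\end{description}

\section*{Supplementary Material}

\subsection*{S1. Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
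Comparing coefficients, equivalence means that $\prod_kM_k^G(l_k)/M_k^Q(l_k)$ depends only on $\sum_kl_k$. Raising $l_k$ by one multiplies this product by $a_k^G(l_k)/a_k^Q(l_k)$. Since $p\ge2$, equivalence holds exactly when all these ratios equal one constant $v$.

Let $Q\in\mathcal G$ and $b=\beta/(1+\beta)$. The normalized measure $e^{-u}G_k(du)$ then has the moments of $\mathrm{Gamma}(\alpha_k,vb)$, and these moments determine it. So $G_k$ has density proportional to $u^{\alpha_k-1}\exp[-u\{1/(vb)-1\}]$. As $G_k$ is finite, $vb<1$ and $G\in\mathcal G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Since $Q$ charges the open orthant, $f(X;\phi,Q)$ and all $\hat U_k(X)$ are almost surely positive. By \eqref{eq:f},
\[
\frac{d}{d\epsilon}\Big|_{0}\log f(x;\phi^\epsilon,Q)=\sum_{t\in x}\sum_kh_k(t)y_k(t,x),\qquad
y_k(t,x)=\frac{\hat U_k(x\setminus t)\phi_k(t)}{\ip{\hat U(x\setminus t)}{\phi(t)}}\in[0,1].
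\]
The difference quotients are bounded by a multiple of $N$, so we may differentiate under the expectation. The Mecke formula (Last and Penrose, 2017, ch.~4), applied given $U$, states that $E\sum_{t\in X}g(t,X\setminus t)=\int E\{g(t,X)\Lambda(t)\}\,dt$ for $g\ge0$. Hence the derivative in \eqref{eq:stat} equals
\begin{equation}\label{eq:T}
\sum_k\int h_k(t)\phi_k(t)T_k(\phi(t))\,dt,\qquad
T_k(z)=E\Big\{\hat U_k(X)\frac{\ip{U}{z}}{\ip{\hat U(X)}{z}}\Big\},
\end{equation}
where $\phi_kT_k(\phi)\le E\Lambda$ is integrable. Stationarity therefore means that each $T_k(\phi(t))$ is almost everywhere constant on $\{\phi_k>0\}$.

Define a finite signed measure on $(0,\infty)$ by $\sigma(A)=E\{(U_j-RU_k)/(1+R);\,R\in A\}$. For $t\in B_{\{j,k\}}$ and $r=\phi_k(t)/\phi_j(t)$,
\[
T_j(\phi(t))=E\,\frac{R(U_j+rU_k)}{R+r}=E(U_j)-r\int\frac{1+\rho}{r+\rho}\,\sigma(d\rho).
\]
The last term is analytic in $r>0$. By hypothesis it takes one value on an uncountable set, so it is constant. It tends to zero as $r\downarrow0$ by dominated convergence, so the integral vanishes identically. Differentiating at $r=1$ gives $\int(1+\rho)^{-i}\sigma(d\rho)=0$ for all $i\ge0$. The Weierstrass theorem gives $\sigma=0$, which is \eqref{eq:cal}.
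\end{proof}

\subsection*{S2. Proof of Theorem~\ref{thm:main}(a)}

We saw in Section~\ref{sec:model} that equivalence implies stationarity. Conversely, let $\phi$ be stationary and let $\{1,2\}$, say, be an edge of the graph in (L). Lemma~\ref{lem:cal} applies to $R=\hat U_1/\hat U_2$. Write $a_k=a_k^Q$ and $v_k=a_k^G/a_k$. We show that $v_1$ and $v_2$ equal the same constant. Connectedness and Lemma~\ref{lem:equiv} then finish the proof.

\paragraph{Step 1: the atoms of $R$.}
Let $\Omega$ be the event that $X$ has no point in any $B_J$ with $\#J\ge2$ and $J\cap\{1,2\}\ne\emptyset$. Let $N_k$ be the number of points in $B_{\{k\}}$. On $\Omega$ the working posterior factorizes, and $R=a_1(N_1)/a_2(N_2)$.

Off $\Omega$, the variable $R$ has no atoms. To see this, fix $r$ and take $t_i\in B_{J_i}$ for $i=1,\dots,m$. The equation $R=r$ reads
\[
\sum_{y\in J_1\times\cdots\times J_m}\{a_1(l_1)-ra_2(l_2)\}\prod_kM_k^Q(l_k)\prod_{i=1}^m\phi_{y_i}(t_i)=0,
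\]
where $l_k=\#\{i:y_i=k\}$. Off $\Omega$, some $J_i$ contains $1$ or $2$ together with another label. Switching $y_i$ between these two labels changes $a_1(l_1)/a_2(l_2)$, so not all coefficients vanish. By the last part of (L), Fubini's theorem and induction on $m$, such a nonzero multilinear form vanishes only on a null set.

Put $\theta_k=\int_{B_{\{k\}}}\phi_k\in(0,1)$ and $w_k(l)=\theta_k^lM_k^G(l)/l!$. Given $U$, the probability of $\Omega\cap\{N_1=l,N_2=i\}$ is
\[
e^{-U_1-U_2}\frac{(\theta_1U_1)^l}{l!}\frac{(\theta_2U_2)^i}{i!}
\]
times a positive function of the other scores that does not depend on $(l,i)$. Taking $h=1_{\{r\}}$ in \eqref{eq:cal}, we obtain for every $r>0$
\begin{equation}\label{eq:atoms}
\sum_{(l,i):\,a_1(l)/a_2(i)=r}w_1(l)w_2(i)a_1(l)\{v_1(l)-v_2(i)\}=0 .
\end{equation}
Infinitely many pairs may share one value of $r$, as they do for integer gamma shapes. It remains to exclude cancellation.

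\paragraph{Step 2: a convolution equation.}
Since $u^le^{-u}\le l!$, we have $w_k(l)\le\theta_k^l$ and $w_k(l)a_k^G(l)\le(l+1)\theta_k^l$. Monotonicity of $a_k$ gives
\[
a_k(l)^l\le\frac{M_k^Q(2l)}{M_k^Q(l)}\le\frac{(2l)!}{M_k^Q(0)a_k(0)^l},
\]
so $a_k(0)\le a_k(l)\le C(l+1)^2$. Put $v=v_2(0)$ and define discrete measures on $(0,\infty)$ by
\begin{align*}
\mu&=\sum_lw_1(l)a_1(l)\,\delta_{a_1(l)},&
\mu'&=\sum_lw_1(l)a_1(l)\{v_1(l)-v\}\,\delta_{a_1(l)},\\
\nu&=\sum_iw_2(i)\,\delta_{a_2(0)/a_2(i)},&
\nu'&=\sum_iw_2(i)\{v_2(i)-v\}\,\delta_{a_2(0)/a_2(i)}.
\end{align*}
Then \eqref{eq:atoms} says that $\mu'*\nu=\mu*\nu'$, where $*$ is multiplicative convolution. The norms $\|\xi\|_s=\sum_x|\xi(\{x\})|x^s$ are submultiplicative. By the bounds above they are finite on these four measures for all $s\ge0$.

There is $\gamma<1$ with $\|\nu-w_2(0)\delta_1\|_s=O(\gamma^s)$ as $s\to\infty$. From
\begin{equation}\label{eq:conv}
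w_2(0)\mu'=\mu*\nu'-\mu'*\{\nu-w_2(0)\delta_1\}
\end{equation}
we get $\|\mu'\|_s\le C\|\mu\|_s\|\nu'\|_s$ for large $s$. If $\nu'=0$, then $\mu'=0$ and $v_1=v_2=v$, as required.

Suppose instead that $i_0\ge1$ is the first index with $v_2(i_0)\ne v$, and put $\rho=a_2(0)/a_2(i_0)<1$. Increasing $\gamma<1$ if necessary, $\|\nu'-\kappa\delta_\rho\|_s=O(\rho^s\gamma^s)$ for some $\kappa\ne0$. So \eqref{eq:conv} gives
\[
\|w_2(0)\mu'-\kappa\,\mu*\delta_\rho\|_s=O(\rho^s\gamma^s\|\mu\|_s).
\]
Let $I$ be the set of $l$ for which $\rho a_1(l)$ is not a value of $a_1$. The measure $\mu'$ has no mass at these points. Therefore the probability distribution $\pi_s(l)=w_1(l)a_1(l)^{s+1}/\|\mu\|_s$ satisfies
\begin{equation}\label{eq:small}
\pi_s(I)=O(\gamma^s).
\end{equation}

\paragraph{Step 3: the contradiction.}
We claim that $I$ contains $l$ or $l+1$ for every large $l$. If $a_1$ increases to a finite limit $a_\infty$, only finitely many of its values lie below $\rho a_\infty$, so $I$ contains all large $l$. Otherwise $a_1\to\infty$, and by regularity $a_1(l+1)/a_1(l)$ is eventually strictly decreasing. Suppose that $\rho a_1(l)=a_1(l')$ and $\rho a_1(l+1)=a_1(l'')$ with $l$ large. Then $l'$ is large, $l'<l$ and $l''>l'$, which gives the impossible inequality
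\[
\frac{a_1(l+1)}{a_1(l)}=\frac{a_1(l'')}{a_1(l')}\ge\frac{a_1(l'+1)}{a_1(l')}>\frac{a_1(l+1)}{a_1(l)}.
\]
This proves the claim. Hence there is an integer $L$ such that $I$ meets $[l,l+L]$ for every $l\ge0$.

Next, $\pi_s(l)\le\theta_1^l\{C(l+1)^2\}^{s+1}$, so $\pi_s\{l>s^2\}\to0$. For large $s$, some $l\le s^2$ thus has $\pi_s(l)\ge1/(3s^2)$. Also, for every $l$,
\[
\frac{\pi_s(l+1)}{\pi_s(l)}\ge\frac{w_1(l+1)}{w_1(l)}\ge\frac{\theta_1a_1^G(0)}{l+1}.
\]
It follows that $\pi_s(I)\ge c\,s^{-2L-2}$ for large $s$, contradicting \eqref{eq:small}. \qed

\subsection*{S3. Proof of Theorem~\ref{thm:main}(b)}

We use the classical expansion of an oscillatory integral with no stationary point.

\begin{lemma}\label{lem:osc}
Let $g,\chi\in C^\infty([0,1]^r)$, with $\chi$ real and $\partial_j\chi\ge c>0$ for all $j$. For $\omega>0$, the integral $F(\omega)=\int ge^{\ii\omega\chi}$ satisfies $|F(\omega)|\le C\|g\|_{C^{r+1}}\omega^{-r}$, where $C$ depends only on $r$, $c$ and a bound for $\|\chi\|_{C^{r+2}}$. Moreover, as $\omega\to\infty$,
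\[
F(\omega)=(\ii\omega)^{-r}\sum_{\mathbf e\in\{0,1\}^r}(-1)^{r-|\mathbf e|}\frac{g(\mathbf e)e^{\ii\omega\chi(\mathbf e)}}{\prod_j\partial_j\chi(\mathbf e)}+O(\omega^{-r-1}).
\]
\end{lemma}

\begin{proof}
On a face of the cube with a free coordinate $j$, integrate by parts using $e^{\ii\omega\chi}=(\ii\omega\partial_j\chi)^{-1}\partial_je^{\ii\omega\chi}$. This yields $(\ii\omega)^{-1}$ times a sum of integrals over that face and two of its facets. After $r$ steps we have the bound. The terms that have reached vertices form the displayed sum, and all other terms admit one more step.
\end{proof}

Assume that $\phi$ is stationary. After a reflection, $\phi_1/\phi_2$ is increasing. Put $\lambda_t(w)=wb_1\phi_1(t)+(1-w)b_2\phi_2(t)$. Under the working posterior given $x$, the variable $W=(u_1/b_1)/(u_1/b_1+u_2/b_2)$ is independent of its denominator and has density proportional to
\[
w^{\alpha_1-1}(1-w)^{\alpha_2-1}\prod_{t\in x}\lambda_t(w).
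\]
Let $E_x$ and $\mathrm{Cov}_x$ refer to this density, and let $\hat w(x)$ and $\delta(x)$ be its mean and variance. Then $R=b_1\hat w/\{b_2(1-\hat w)\}$. Lemma~\ref{lem:cal} gives $\sum_{l\ge0}F_l(\omega)=0$ for all $\omega$, where
\begin{gather*}
F_l(\omega)=\int_{[0,1]^l}g_l(\mathbf t)e^{\ii\omega\hat w(\mathbf t)}\,d\mathbf t,\\
g_l(\mathbf t)=\frac1{l!}E\Big[e^{-S}\big\{b_2(1-\hat w(\mathbf t))U_1-b_1\hat w(\mathbf t)U_2\big\}\prod_{j=1}^l\Lambda(t_j)\Big].
\end{gather*}

\paragraph{Step 1: the working posterior.}
If $x$ has at most $l$ points, with $l\ge1$, then $\delta(x)\ge c\,l^{-2}$. Indeed, split $[0,1]$ into $l+1$ equal intervals. On each of them $\prod\lambda_t$ varies by a bounded factor. So the conditional density, rescaled to $[0,1]$, is within constant factors of $1$, $w^{\alpha_1-1}$ or $(1-w)^{\alpha_2-1}$. Each conditional variance is therefore at least $c\,l^{-2}$, and so is $\delta(x)$.

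Now add to $x$ a fixed number $r$ of points $\mathbf t\in[0,1]^r$. With $\lambda_{\mathbf t}=\prod_j\lambda_{t_j}$,
\[
\chi_x(\mathbf t):=\frac{\hat w(\mathbf t,x)-\hat w(x)}{\delta(x)}
=\frac{\mathrm{Cov}_x\{W,\lambda_{\mathbf t}(W)\}}{\delta(x)\,E_x\lambda_{\mathbf t}(W)}.
\]
For smooth $h$, the ratio $\mathrm{Cov}_x\{W,h(W)\}/\delta(x)$ lies between $\inf h'$ and $\sup h'$. As $\lambda_{\mathbf t}$ is smooth and bounded below, $\chi_x$ and each of its derivatives are bounded uniformly in $x$. Furthermore $\partial_w\partial_t\log\lambda_t=b_1b_2(\phi_1'\phi_2-\phi_1\phi_2')/\lambda_t^2\ge c$, so
\[
\partial_j\hat w(\mathbf t,x)=\mathrm{Cov}_{(\mathbf t,x)}\{W,\partial_{t_j}\log\lambda_{t_j}(W)\}\ge c\,\delta(\mathbf t,x)\ge c_r\,\delta(x).
\]
The last inequality holds because the two posterior densities are within constant factors of each other. Thus $\partial_j\chi_x\ge c_r>0$.

\paragraph{Step 2: patterns with more than $m$ points.}
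Fix $m\ge0$, and let $r=m+1$ and $l\ge r$. In $F_l$, integrate first over $r$ of the points, holding the remaining points $x$ fixed. The amplitude satisfies
\[
\|g_l(\cdot,x)\|_{C^{r+1}}\le\frac{C_r}{l!}E\Big\{e^{-S}S^{r+1}\prod_{t\in x}\Lambda(t)\Big\},
\]
and the right side integrates over $x$ to $C_r(l+1)\Pr(N=l+1)$. Lemma~\ref{lem:osc}, with phase $\chi_x$ and frequency $\omega\delta(x)$, gives
\[
|F_l(\omega)|\le C_r'\,\omega^{-r}l^{2r+1}\Pr(N=l+1).
\]
Since $N$ has all moments, $\sum_{l>m}F_l(\omega)=O(\omega^{-m-1})$.

\paragraph{Step 3: induction.}
Suppose that $H_i^G\propto H_i^Q$ for all $i\le m$, which is trivial for $m=0$. The function $g_l$ is linear in the coefficients of $H_{l+1}^G$, and it vanishes when $G$ is replaced by $Q$. Hence $F_l=0$ for $l<m$, and Step~2 gives $F_m(\omega)=O(\omega^{-m-1})$.

The vertex sum of Lemma~\ref{lem:osc} for $F_m$ is thus a trigonometric sum that tends to zero, so it vanishes identically. By symmetry its terms depend only on $|\mathbf e|$, and the frequency $\hat w(\mathbf e)$ is strictly increasing in $|\mathbf e|$. Therefore $g_m(\mathbf e)=0$ at every vertex.

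Write $z_0=\ip{u}{\phi(0)}$ and $z_1=\ip{u}{\phi(1)}$. We have shown that, for $i=0,\dots,m$, the vectors $\int u\,e^{-|u|}z_0^{m-i}z_1^i\,dG$ and $\int u\,e^{-|u|}z_0^{m-i}z_1^i\,dQ$ are parallel. Taking inner products with $\phi(0)$ and $\phi(1)$ shows that
\[
\int e^{-|u|}z_0^{m+1-i}z_1^i\,dG\Big/\int e^{-|u|}z_0^{m+1-i}z_1^i\,dQ
\]
has the same value for $i$ and $i+1$. The forms $z_0$ and $z_1$ are linearly independent, so $H_{m+1}^G\propto H_{m+1}^Q$. \qed

\subsection*{S4. Proof of Theorem~\ref{thm:generic}}

For a compact set $\mathcal K$ of score laws, let $\Phi_{\mathcal K}$ be the set of $\phi$ that are stationary for some $Q\in\mathcal K$.

\paragraph{Step 1: $\Phi_{\mathcal K}$ is closed.}
By S1, stationarity says that for all $k$ and all bounded $h$,
\[
E\sum_{t\in X}h(t)y_k(t,X)=\Big(\int h\phi_k\Big)E\sum_{t\in X}y_k(t,X).
\]
Let $\phi^{(i)}\to\phi$ in $L^1$, with $\phi^{(i)}$ stationary for $Q_i\in\mathcal K$. Along a subsequence, $\phi^{(i)}\to\phi$ almost everywhere and $Q_i\to Q\in\mathcal K$. The law of $X$ converges in total variation by Scheff\'e's lemma, and the law of $N$ is fixed. The $y_k$ converge almost surely under the limit law, and the sums are bounded by a multiple of $N$. So the identity passes to the limit.

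\paragraph{Step 2: a countable cover.}
Let $Q$ be a score law that is not equivalent to $G$, and let $m+1$ be the first degree at which proportionality fails. If the gradients of $H_{m+1}^G$ and $H_{m+1}^Q$ were parallel throughout $(0,\infty)^p$, Euler's identity would make $H_{m+1}^G/H_{m+1}^Q$ constant. So there are $j\ne k$ and a rational $z\in(0,\infty)^p$ with
\[
\Delta(Q):=(\partial_jH_{m+1}^G\,\partial_kH_{m+1}^Q-\partial_kH_{m+1}^G\,\partial_jH_{m+1}^Q)(z)\ne0.
\]
For such $m,j,k,z$ and a positive integer $L$, let $\mathcal K$ consist of the laws $Q$ that satisfy $H_i^Q\propto H_i^G$ for $i\le m$ and
\[
|\Delta(Q)|\ge\frac1L,\qquad\int|u|\,dQ\le L,\qquad
\int e^{-|u|}u_1\cdots u_p\,uu^T\,dQ\succeq\frac1L\,\mathrm{Id}.
\]
These countably many sets are compact and consist of score laws. They cover all score laws that are not equivalent to $G$.

\paragraph{Step 3: for these sets, $\Phi_{\mathcal K}$ has empty interior.}
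Take small disjoint cubes $C_1,C_2\subset B$, with $C_2$ of volume $\epsilon$. On $C_1$ let $\phi_j=1$, let $\phi_k$ be the exponential of the first coordinate, and let the other components vanish. On $C_2$ let $\phi=z$. Elsewhere let the components be positive, linearly independent polynomials, scaled so that each component integrates to one. Any element of $\Phi$ can be approximated by such designs, with $\epsilon$ as small as we wish.

Suppose that this $\phi$ is stationary for some $Q\in\mathcal K$. Lemma~\ref{lem:cal} applies because of $C_1$. Patterns with a point $t\notin C_2$ produce no atom of $R$. Indeed, fix the other points $x$, and let $\Sigma$ be the working posterior second-moment matrix given $x$, which is positive definite. The equation $R=r$ reads $\ip{\xi}{\phi(t)}=0$ with $\xi=\Sigma(e_j-re_k)$, where $e_j,e_k$ are coordinate vectors. Since $\xi_j-r\xi_k>0$, its solutions $t\notin C_2$ form a null set.

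A pattern of $i$ points, all in $C_2$, has $R=R_i:=\partial_jH_{i+1}^Q(z)/\partial_kH_{i+1}^Q(z)$. Taking $h=1_{\{R_m\}}$ in \eqref{eq:cal} gives
\[
\sum_{i:\,R_i=R_m}\frac{\epsilon^i}{(i+1)!}\{\partial_jH_{i+1}^G(z)-R_i\,\partial_kH_{i+1}^G(z)\}=0.
\]
The terms with $i<m$ vanish. The term $i=m$ has absolute value at least $c\,\epsilon^m$, uniformly on $\mathcal K$. A term with $i>m$ is at most $(1+R_m)(i+1)(\epsilon\max_az_a)^i$ in absolute value, and $R_m$ is bounded on $\mathcal K$. These terms therefore total $O(\epsilon^{m+1})$. This is a contradiction once $\epsilon$ is below a threshold that depends only on $G$, $z$ and $\mathcal K$.

Baire's theorem now gives the first assertion. The second follows from the first and Step~1. \qed

\subsection*{S5. Proofs of Theorems~\ref{thm:est} and \ref{thm:gamma}}

Put $\ell(\psi,Q)=E\log f(X;\psi,Q)$. If all $\psi_k\le C$, then $f(X;\psi,Q)\le C^N$. Also $f$ is continuous in $(\psi,Q)$, with the uniform norm on $\psi$. So $\ell$ is upper semicontinuous, and the covering argument of Wald (1949) applies. It gives the following fact.
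\begin{itemize}
\item[(W)] If $\ell<c$ on a compact set of pairs $(\psi,Q)$, then that set has a neighborhood $\mathcal N$ such that $\limsup_n\sup_{\mathcal N}\ell_n<c$ almost surely.
\end{itemize}
Indeed, by monotone convergence each pair has a neighborhood on which the supremum of $\log f$ has expectation below $c$. Take a finite subcover and apply the strong law.

For a score law $Q$ the value $\ell(\phi,Q)$ is finite. This follows from $E(N^2)<\infty$ and the bound $f(X;\phi,Q)\ge c^{N+1}\prod_{t\in X}|\phi(t)|/N!$.

Let $\ell^*$ be the supremum of $\ell(\psi,Q)$ over continuous $\psi\in\Phi$ and $Q\in\mathcal Q$. It is unchanged if $\psi$ is restricted to $\bigcup_q\mathcal F_q^p$. To see this, mix each $\psi_k$ with a fraction $\eta$ of the uniform density and approximate uniformly. The resulting functions exceed $(1-\eta)\psi_k$, so $\ell$ drops by at most $-E(N)\log(1-\eta)$. Consequently, for each $c<\ell^*$ there is $q_0$ such that $\liminf_n\ell_n(\hat\phi_n,\hat Q_n)>c$ almost surely whenever $q_n\ge q_0$.

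Suppose now that, almost surely, $\hat Q_n$ eventually lies in a fixed compact, permutation-invariant set $\mathcal K$. The function $\ell(\phi,\cdot)$ attains its maximum on $\mathcal K$. By (W) applied to $\{\phi\}\times\mathcal K$, the estimator is inconsistent provided that
\begin{equation}\label{eq:gap}
\ell(\phi,Q)<\ell^*\quad\text{for every }Q\in\mathcal K.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(a) If $\phi$ is not stationary for $Q$, then \eqref{eq:T} is positive for some continuous $h_1,\dots,h_p$ with $\int h_k\phi_k=0$. So \eqref{eq:gap} holds with $\mathcal K=\mathcal Q$.

(b) We have $\liminf_n\ell_n(\hat\phi_n,\hat Q_n)\ge\ell(\phi,G)$. By (W) and the information inequality, almost surely every limit point $(\psi,Q)$ of the estimator gives the true law of $X$. The law of a Cox process determines that of its intensity (Last and Penrose, 2017, ch.~13). So $\ip{U}{\phi}$ and $\ip{V}{\psi}$, with $V\sim Q$, have the same law.

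The affine hull of the support of this law is the $p$-dimensional span of the $\phi_k$. Hence $\psi_k=\sum_jA_{jk}\phi_j$ with $A$ invertible, the $V_k$ are nonconstant, and $AV$ has independent coordinates. By the Darmois--Skitovich theorem (Kagan et al., 1973, ch.~3), if two linear forms in independent variables are independent, then any variable that enters both is Gaussian or constant. The $V_k$ are nonnegative and nonconstant, so each column of $A$ has a single nonzero entry. Since the components integrate to one, $A$ is a permutation matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $\bar N$ be the average count. The likelihood depends on $\beta$ only through the factor $\{\beta^{\bar N}(1+\beta)^{-\bar N-\sum\alpha_k}\}^n$. So every maximizer satisfies $\hat\beta\sum_k\hat\alpha_k=\bar N$. Hence $\hat Q_n$ eventually lies in the closure $\mathcal K$ of $\{Q\in\mathcal G:\int|u|\,dQ\le E(S)+1\}$, which is compact. Both (L) and (S) imply linear independence, so the case $G\in\mathcal G$ follows as in Theorem~\ref{thm:est}(b).

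Let $G\notin\mathcal G$. The set $\mathcal K$ consists of laws in $\mathcal G$, gamma laws with some shapes equal to zero, and point masses. We check \eqref{eq:gap} for each type. Put $\mu=E(S)$ and $\bar\phi=E\Lambda/\mu$.

If $Q\in\mathcal G$, then $\phi$ is not stationary, by Lemma~\ref{lem:equiv} and Theorem~\ref{thm:main}. So \eqref{eq:gap} holds as before.

Suppose that some but not all shapes vanish, say $\alpha_k=0$. Under (L), a point in $B_{\{k\}}$ has likelihood zero, so $\ell(\phi,Q)=-\infty$. Under (S), the working model has a negative binomial count and independent locations drawn from the remaining component, which differs from $\bar\phi$. Taking both components equal to $\bar\phi$, with the same count distribution, strictly increases $\ell$.

If $Q$ is a point mass, the working model is Poisson. Its value of $\ell$ is at most that of the Poisson process with intensity $E\Lambda$. That process is the limit as $\beta\downarrow0$ of gamma models with all components equal to $\bar\phi$ and $\beta\sum_k\alpha_k=\mu$. In these models the terms of $\log f$ that involve $\beta$ are
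\[
\sum_{i=0}^{N-1}\log(\mu+i\beta)-(N+\mu/\beta)\log(1+\beta).
\]
Their expectation has right derivative $E\{N(N-1)\}/(2\mu)-\mu/2=\mathrm{Var}(S)/(2\mu)>0$ at $\beta=0$. So \eqref{eq:gap} holds in this case too.
\end{proof}

\subsection*{S6. Proof of Theorem~\ref{thm:dense}}

Here $G$ is the law of the unscaled vector $U$, and working scores are written as $\tau V$ with $V\sim Q$. As in the preceding proof, the fitted $Q$ eventually lies in the compact set $\mathcal K$, which after this rescaling does not depend on $\tau$. Let $D_\tau(\psi,Q)$ be the Kullback--Leibler divergence of the true law of $X$ from its working law. It equals $-\ell(\psi,Q)$ plus a finite constant.

The minimum $\kappa$ of $\KL(G\|Q)$ over $\mathcal K$ is finite. It is attained at the product $Q^*$ of $\mathrm{Gamma}(\alpha,E(U_1)/\alpha)$ laws. Indeed, this is the best gamma approximation of each marginal, and the members of $\mathcal K\setminus\mathcal G$ are singular.

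For small $\eta>0$, the function $\psi_2^*=(\phi_2-\eta\phi_1)/(1-\eta)$ is a density. Let $\psi_k^*=\phi_k$ for $k\ne2$. Then $\ip{U}{\phi}=\ip{U^*}{\psi^*}$, where $U^*=(U_1+\eta U_2,(1-\eta)U_2,U_3,\dots,U_p)$. This linear map preserves the sum of the scores and has determinant $1-\eta$. So the law $G^*$ of $U^*$ satisfies
\[
\KL(G^*\|Q^*)=\kappa-\alpha\log(1-\eta)-(\alpha-1)E\log(1+\eta U_2/U_1).
\]
By the hypothesis and monotone convergence, this is less than $\kappa$ for small $\eta$. Fix such an $\eta$, and a number $\kappa'$ strictly between the two values. The data-processing inequality gives $D_\tau(\psi^*,Q^*)<\kappa'$ for every $\tau$.

We claim that there are $\epsilon>0$ and $\tau_0$ such that $D_\tau(\psi,Q)>\kappa'$ whenever $\tau\ge\tau_0$, $\mathrm{dist}(\psi,\phi)\le\epsilon$ and $Q\in\mathcal K$. Otherwise, after relabeling, there are $\tau_i\to\infty$, $\psi^{(i)}\to\phi$ uniformly and $Q_i\to Q\in\mathcal K$ with $D_{\tau_i}(\psi^{(i)},Q_i)\le\kappa'$. Choose bounded functions $h_j$ with $\int h_j\phi_k=1_{\{j=k\}}$, and put $Y_j=\tau_i^{-1}\sum_{t\in X}h_j(t)$. Computing conditional means and variances given the scores shows that $Y$ converges in law to $G$ under the true models and to $Q$ under the working models. Data processing and the lower semicontinuity of the divergence give $\KL(G\|Q)\le\kappa'<\kappa$, a contradiction.

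Finally, fix $\tau\ge\tau_0$. By the approximation argument in S5, for large $q$ some $\psi\in\mathcal F_q^p$ has $D_\tau(\psi,Q^*)<\kappa'$. Fact (W), applied to the compact set $\{\psi\in\mathcal F_q^p:\mathrm{dist}(\psi,\phi)\le\epsilon\}\times\mathcal K$, shows that almost surely the estimator eventually lies outside that set. \qed

\end{document}
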